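# Bit Efficient Toeplitz Covariance Estimation without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d\times d$ Toeplitz covariance matrix from samples that are read on a ruler and quantized with a triangular dither of level $\Delta$. Xu and Yang bounded the operator norm error for Gaussian samples. We give an estimator that needs only moments of some order $p\in(2,4]$. On their rulers $R_\alpha$, it attains their Gaussian rate with four moments. If the signs of the dither are known, the dependence on $\Delta$ improves from quadratic to linear, even for Gaussian samples. Lower bounds show that our rates are optimal up to absolute constants on $R_\alpha$ when $d^{1-\alpha}\ge\log d$, and, at high confidence, up to $\sqrt{\log d}$ on every ruler. We also construct a ruler of size $O(\sqrt d)$ on which sub-Gaussian data require order $d^{3/2}$ samples, although order $d\log d$ suffices for Gaussian data.

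## I. Introduction

A sensor array often has to learn a Toeplitz covariance matrix $T\in\mathbb R^{d\times d}$ from incomplete and coarse measurements. Three resources are involved:

- the **vector sample complexity (VSC)**, which is the number $n$ of independent samples;
- the **entry sample complexity (ESC)**, which is the size of the set $R$ of coordinates that are read;
- the **resolution**, which is set by the quantization level $\Delta$.

Xu and Yang [1] treated the three together. Their main theorem [1, Theorem 11] states that, for Gaussian samples and $n\gtrsim\log(d/\delta)$, averaging the quantized products along diagonals and correcting the bias gives

$$\|T-\hat T\|_2\lesssim\big(\|T\|_2+\Delta^2\big)\sqrt{\frac{\phi(R)\log(d/\delta)}{n}}\tag{1}$$

with probability at least $1-\delta$. Here $\phi(R)$ is the coverage coefficient of $R$.

They left two problems open. One is the extension to heavy-tailed samples. The other is a polynomial gap between their upper and lower bounds for the rulers $R_\alpha$, $1/2<\alpha<1$. Their lower bound also does not involve $\Delta$, so it does not say whether the factor $\Delta^2$ is necessary. We settle these three questions.

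### A. Relations to Prior Art

Without quantization, (1) is due to Eldar, Li, Musco and Musco [2], who also introduced $R_\alpha$. Xu, Zheng and Yang [3] extended (1) to complex Gaussian data, again with a quadratic dependence on $\Delta$. Cheng and Chen [4] treated Gaussian data under a fixed one-bit threshold. By packing frequencies, they proved a lower bound of order $\sqrt{\phi(R)\log d/n}$ for balanced rulers, valid for unquantized samples. Our Gaussian lower bound uses a packing of the same kind, and what is new in it is the dependence on $\Delta$.

For fully observed, unquantized samples, Kabanava and Rauhut [5] proved Toeplitz bounds under a concentration assumption and asked about finite fourth moments. Heavy-tailed covariance estimation without structure is studied in [7], [8], and with dithering in [6]. Those methods read every coordinate and need order $d$ samples when $T$ is well conditioned.

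Several of our tools are classical:

- the median of means and rare-event lower bounds (see [9]);
- the moments of triangular dithering [10] and of stochastic rounding (see [11]);
- the dyadic splitting of Hankel matrices [12];
- the duality between linear estimators and two-point bounds [13];
- the tensorization of maximal correlation [14].

Our unfavorable ruler uses the quadratic phases that underlie Gowers' examples of Fourier-uniform sets with atypical numbers of four-term progressions [15].

### B. Our Contributions

*1) Upper bounds under moment assumptions.* Theorem 5 covers every ruler and every distribution with bounded $p$-th marginal moments. It contains the rate (1) as a special case. On every $R_\alpha$, four moments suffice for the Gaussian rate of [1], with no independence among coordinates (Theorem 7).

*2) Linear dependence on the quantization level.* We keep the quantizer and the dither of [1] and subtract $\frac\Delta2\operatorname{sign}(\tau)$ from each output, where $\tau$ is the dither. This replaces $\Delta^2$ in (1) by $\sigma\Delta$, where $\sigma^2$ is the variance of one entry.

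*3) Lower bounds in all three resources.* Theorem 8 closes the gap of [1]. It shows that $\Delta^2$ is optimal when the dither is unknown and that linear growth is optimal when it is known. Theorem 9 treats arbitrary rulers.

*4) Failure of the coverage coefficient for non-Gaussian data.* It is remarked in [1] that (1) extends to sub-Gaussian samples. Theorem 10 shows that, for general sub-Gaussian vectors and general rulers, no estimator achieves this.

No proof below relies on (1).

### C. Notations

Let $d\ge2$ and $[d]=\{0,\dots,d-1\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A matrix is *hollow* if it is real and symmetric with zero diagonal. We write $\operatorname{Toep}(\boldsymbol a)=(a_{|i-k|})_{i,k\in[d]}$, and a subscript $R$ denotes restriction to the indices in $R$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are absolute unless a subscript says otherwise.

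### D. Organization

Section II collects facts on rulers and dithering. Section III states the problem and defines the estimator. Section IV gives the upper and lower bounds, and Section V draws consequences for the three resources. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Rulers and Toeplitz Matrices

**Definition 1.** For $R\subset[d]$, let $R_s=\{(i,k)\in R^2:|i-k|=s\}$. The set $R$ is a *ruler* if $R_s\neq\emptyset$ for every lag $s\in[d]$. Its *coverage coefficient* is $\phi(R)=\sum_{s=1}^{d-1}1/|R_s|$.

Every ruler contains $0$ and $d-1$ and has $|R|\ge\sqrt d$. For $\alpha\in[1/2,1]$ we assume, as in [1], that $m=d^\alpha$ and $q=d^{1-\alpha}$ are integers, and we put

$$R_\alpha=\{0,\dots,m-1\}\cup\{q-1,2q-1,\dots,d-1\}.\tag{2}$$

Thus $m\le|R_\alpha|\le 2m$.

For $\boldsymbol e\in\mathbb R^d$, let $L_{\boldsymbol e}(\theta)=e_0+2\sum_{s\ge1}e_s\cos(2\pi s\theta)$, and let $\Gamma=\{k/(2d):k\in[2d]\}$. The circulant matrix with first row $(e_0,\dots,e_{d-1},0,e_{d-1},\dots,e_1)$ has eigenvalues $L_{\boldsymbol e}(\theta)$, $\theta\in\Gamma$. It contains $\operatorname{Toep}(\boldsymbol e)$ as a principal submatrix, so

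$$\|\operatorname{Toep}(\boldsymbol e)\|_2\le\max_{\theta\in\Gamma}|L_{\boldsymbol e}(\theta)|.\tag{3}$$

### B. Dithered Quantization Scheme

Let $\mathcal Q_\Delta(x)=\Delta(\lfloor x/\Delta\rfloor+1/2)$. An entry $x$ is recorded as $\dot x=\mathcal Q_\Delta(x+\tau)$. The *triangular dither* $\tau$ is the sum of two independent uniform variables on $[-\Delta/2,\Delta/2]$, drawn afresh for each entry. We also use

$$\ddot x=\dot x-\tfrac\Delta2\operatorname{sign}(\tau).$$

**Lemma 2.** For fixed $x\in\mathbb R$, we have $\mathbb E\dot x=\mathbb E\ddot x=x$ and

$$\operatorname{Var}(\dot x)=\frac{\Delta^2}4,\qquad \operatorname{Var}(\ddot x)\le\min\Big\{\frac{\Delta^2}4,\Delta|x|\Big\},\qquad \operatorname{Var}(\dot x^2)\le28\Delta^2x^2.$$

*Proof.* Write $x/\Delta=k+f$ with $k\in\mathbb Z$ and $0\le f<1$. Then $\lfloor(x+\tau)/\Delta\rfloor$ takes the values $k-1,k,k+1$ with probabilities

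$$(1-f)^2/2,\qquad 1/2+f-f^2,\qquad f^2/2.\tag{4}$$

This gives the mean and variance of $\dot x$.

Almost surely $\frac\Delta2\operatorname{sign}(\tau)=\mathcal Q_\Delta(\tau)$. Hence $\ddot x=\Delta\lfloor x/\Delta+U\rfloor$, where $U$ is the fractional part of $\tau/\Delta$ and is uniform on $[0,1)$. So $\ddot x$ has mean $x$ and variance $\Delta^2f(1-f)$, and $f(1-f)\le\min\{1/4,|x|/\Delta\}$.

If $|x|<\Delta$, then $\dot x^2-\Delta^2/4$ takes values in $\{0,2\Delta^2\}$ and has mean $x^2$, so its second moment is $2\Delta^2x^2$. If $|x|\ge\Delta$, then $|\dot x-x|\le3\Delta/2$ gives $|\dot x^2-x^2|\le\frac{21}4\Delta|x|$. ∎

## III. Ruler-based Quantized Estimation under Moment Assumptions

### A. Problem Description

We consider three classes of centered distributions on $\mathbb R^d$ with Toeplitz covariance $T=\operatorname{Toep}(\boldsymbol a)$:

- $\mathcal P_p(K)$, for $2<p\le4$: $\|\langle\boldsymbol x,\boldsymbol u\rangle\|_{L_p}^2\le K$ for all unit vectors $\boldsymbol u$;
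- $\mathcal S(K)$: $\|\langle\boldsymbol x,\boldsymbol u\rangle\|_{\psi_2}^2\le K$ for all unit vectors $\boldsymbol u$;
- $\mathcal G(K)$: $\boldsymbol x$ is Gaussian and $\|T\|_2\le K$.

Then $\mathcal G(K)\subset\mathcal S(CK)$ and $\mathcal S(K)\subset\mathcal P_p(CK)$. We write $\sigma^2=a_0$. In $\mathcal P_p(K)$ we have $\sigma^2\le\|T\|_2\le K$. If the one-dimensional marginals have bounded kurtosis, one may take $p=4$ and $K\asymp\|T\|_2$.

**Problem 3.** Let $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}$ be i.i.d. from a distribution in a class $\mathcal P$, and let $R$ be a ruler. In the *blind model*, we observe the vectors $\dot{\boldsymbol x}^{(l)}_R$. In the *informed model*, we also know the dither. Determine $\epsilon^*(\mathcal P)$, the infimum of all $\epsilon$ for which some estimator satisfies $\mathbb P\{\|T-\hat T\|_2\le\epsilon\}\ge1-\delta$ throughout $\mathcal P$.

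The blind model is that of [1]. The informed model applies, for example, when the dither is pseudorandom with a known seed. In this model our estimator uses only the signs of the dither, while our lower bounds allow full knowledge of it. Put

$$\eta=\frac{\log(d/\delta)}n,\qquad(\boldsymbol y,\nu)=\begin{cases}(\dot{\boldsymbol x}_R,\ \Delta^2)&\text{in the blind model},\\(\ddot{\boldsymbol x}_R,\ \Delta\sqrt K)&\text{in the informed model}.\end{cases}$$

### B. Weighted Median Estimator

We first split the lags by their distance from $d$. Let $h$ be the continuous function that vanishes outside $(1/2,2)$, has $h(1)=1$, and is linear on $[1/2,1]$ and on $[1,2]$. For $0\le j\le J=\lceil\log_2d\rceil$, define

$$w^{(j)}_s=h\big((d-s)/2^j\big)\quad(1\le s<d),\qquad w_0^{(j)}=0.$$

Then $\sum_jw_s^{(j)}=1$ for $1\le s<d$. The admissible weight matrices for the $j$-th window form the affine space

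$$\mathcal M_j=\Big\{M\in\mathbb R^{R\times R}\text{ hollow}:\ \sum_{(i,k)\in R_s}M_{ik}=w^{(j)}_s\ \text{ for }1\le s<d\Big\}.$$

It contains the *uniform weights*, which equal $w_s^{(j)}/|R_s|$ on $R_s$.

Let $M^\theta_{ik}=2M_{ik}\cos(2\pi(i-k)\theta)$ and $b^{(j)}_s=w_s^{(j)}a_s$. By Lemma 2, every $M\in\mathcal M_j$ satisfies

$$\mathbb E\,\boldsymbol y^\top M^\theta\boldsymbol y=L_{\boldsymbol b^{(j)}}(\theta).\tag{5}$$

Let $B=\lceil8\log(3d^2/\delta)\rceil$ and assume $n\ge B$. Form $B$ disjoint groups of $\lfloor n/B\rfloor$ samples. For a statistic $Z$ of one sample, let $\operatorname{MoM}(Z)$ be a median of its $B$ group averages.

**Definition 4.** Fix $M_j\in\mathcal M_j$ for $0\le j\le J$. Let $\hat{\boldsymbol b}^{(j)}$ minimize

$$\max_{\theta\in\Gamma}\big|L_{\boldsymbol b}(\theta)-\operatorname{MoM}(\boldsymbol y^\top M_j^\theta\boldsymbol y)\big|$$

over all vectors $\boldsymbol b$ that vanish outside the support of $\boldsymbol w^{(j)}$. The estimator is

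$$\hat T=\operatorname{MoM}\big(\dot x_0^2-\Delta^2/4\big)I_d+\sum_{j=0}^J\operatorname{Toep}(\hat{\boldsymbol b}^{(j)}).$$

Each minimization is a linear program with $O(d)$ variables and constraints.

## IV. Non-asymptotic Performance Analysis

### A. Upper Bounds for General Rulers

**Theorem 5.** Let $R$ be any ruler, $\delta\in(0,1)$ and $n\ge B$. In either model, each of the following bounds holds with probability at least $1-\delta$.

(a) If the distribution lies in $\mathcal P_p(K)$, then

$$\|T-\hat T\|_2\le C\Big[\sum_{j=0}^J\big(K\eta^{1-2/p}\|M_j\|_*+\nu\sqrt\eta\,\|M_j\|_F\big)^2\Big]^{1/2}.\tag{6}$$

For $p=4$ in the informed model, $\nu$ may be replaced by $\sigma\Delta$.

(b) Suppose that $\boldsymbol x=G\boldsymbol z$ has Toeplitz covariance, where $G$ is a fixed matrix and the $z_i$ are independent and centered, with $\mathbb Ez_i^2=1$ and $\mathbb Ez_i^4\le\kappa$. Then the uniform weights give

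$$\|T-\hat T\|_2\le C\sqrt{\frac{\phi(R)\log(d/\delta)}n}\cdot\begin{cases}\sqrt\kappa\,\|T\|_2+\Delta^2&\text{in the blind model},\\ \sqrt\kappa\,\|T\|_2+\sigma\Delta&\text{in the informed model}.\end{cases}\tag{7}$$

*Proof.* We split each quadratic form into a signal part and a quantization part, controlled by the nuclear and Frobenius norms respectively. We then show that the errors of the windows add in squares. The details are in Appendix A. ∎

Gaussian data have $\kappa=3$, so the first line of (7) is (1). Since $\sigma\Delta\le\|T\|_2+\Delta^2$, the second line is never worse in order. It is smaller by a factor of order $\Delta/\sigma$ once $\sigma\Delta\ge\|T\|_2$.

The best weights in (6) solve the convex programs

$$\rho_j=\min_{M\in\mathcal M_j}\big\{K\eta^{1-2/p}\|M\|_*+\nu\sqrt\eta\,\|M\|_F\big\}.\tag{8}$$

### B. Upper Bound for the Rulers $R_\alpha$

A nuclear norm can exceed the Frobenius norm by a factor $\sqrt{|R|}$. On $R_\alpha$, suitable weights avoid this loss.

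**Lemma 6.** For $R=R_\alpha$, there are explicit matrices $M_j\in\mathcal M_j$, depending only on $d$ and $\alpha$, such that $\|M_j\|_*^2\le Cq(1+2^j/m)$.

*Proof.* The construction is given in Appendix B. ∎

**Theorem 7.** Let $\alpha\in[1/2,1]$, $R=R_\alpha$ and $n\ge B$, and use the weights of Lemma 6. For every distribution in $\mathcal P_p(K)$, with probability at least $1-\delta$,

$$\|T-\hat T\|_2\le C\sqrt{\max\{d^{2-2\alpha},\,d^{1-\alpha}\log d\}}\ \big(K\eta^{1-2/p}+\nu\sqrt\eta\big).\tag{9}$$

*Proof.* In (6), use $\|M_j\|_F\le\|M_j\|_*$ and $\sum_jq(1+2^j/m)\lesssim q\log d+q^2$. ∎

This estimator needs neither $p$ nor $K$. For $p=4$ in the blind model, (9) is the bound that [1, Corollary 14] states for Gaussian data.

### C. Lower Bounds

The first lower bound depends on the ruler only through its size.

**Theorem 8.** Let $R$ be any ruler, $\delta\le1/8$ and $n\ge\log(d/\delta)$. In either model,

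$$\epsilon^*(\mathcal G(K))\ge c\min\Big\{K,\ \frac d{|R|}(K+\nu)\sqrt\eta\Big\},\tag{10}$$

$$\epsilon^*(\mathcal P_p(K))\ge c\min\Big\{K,\ \frac d{|R|}\big(K\eta^{1-2/p}+\nu\sqrt\eta\big)\Big\}.\tag{11}$$

*Proof.* If a perturbation preserves the law of each coordinate, the quantizer contracts its $\chi^2$ divergence by the square of the one-coordinate factor. Appendix C proves this and applies it to a packing of frequencies. ∎

The zero estimator has error at most $K$. Hence (9) and (11) agree up to absolute constants whenever $d^{1-\alpha}\ge\log d$. This condition holds for every fixed $\alpha<1$ and all large $d$.

The next theorem shows that the nuclear norm in (6) is necessary on every ruler.

**Theorem 9.** Let $R$ be any ruler, $\delta\le\min\{1/8,1/d\}$ and $n\ge B$. In either model,

$$c\min\Big\{K,\ \max_j\rho_j\Big\}\le\epsilon^*(\mathcal P_p(K))\le C\min\Big\{K,\ \Big(\sum_j\rho_j^2\Big)^{1/2}\Big\}.$$

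The same bounds, with $p=4$ in (8), hold for $\epsilon^*(\mathcal S(K))$. The two sides differ by a factor $O(\sqrt{\log d})$ at most.

*Proof.* The upper bound follows from Theorem 5. For the lower bound, Appendix D turns a dual solution of (8) into two distributions that are hard to distinguish. ∎

### D. A Ruler on Which the Gaussian Rate Fails

**Theorem 10.** Let $N$ be a sufficiently large prime and $d=10^4N^2+1$. There is an explicit ruler with $|R|\le4\sqrt d$ such that, for all $\delta\le1/8$ and $n\ge\log(1/\delta)$,

$$\epsilon^*(\mathcal S(K))\ge cK\min\Big\{1,\ d^{3/4}\sqrt{\frac{\log(1/\delta)}n}\Big\}.$$

This holds even if the vectors $\boldsymbol x_R^{(l)}$ are observed without quantization.

*Proof.* The ruler is constructed in Appendix E. ∎

Take $\Delta^2\le K$, $\delta=1/8$ and $\epsilon$ a small multiple of $K$. Since $\phi(R)\le d$, Gaussian data need $O(d\log d)$ samples on this ruler. Sub-Gaussian data need $\Omega(d^{3/2})$, and the hard distributions are mixtures of only two centered Gaussians.

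The exponent $3/2$ is the largest possible for rulers of this size. Indeed, the uniform weights satisfy $\sum_j\|M_j\|_*^2\le|R|\phi(R)\le4d^{3/2}$.

## V. Trade-offs and Finite-Bit Estimation

### A. The Trade-off among VSC, ESC, and Resolution

**Corollary 11.** Let $d^{1-\alpha}\ge\log d$, $\delta\le1/8$ and $\epsilon\le cK$. On $R_\alpha$, the smallest VSC that gives error $\epsilon$ with probability $1-\delta$ throughout $\mathcal P_p(K)$ satisfies

$$n\asymp_p\log(d/\delta)\left[\Big(\frac{Kd}{\epsilon|R_\alpha|}\Big)^{\frac p{p-2}}+\Big(\frac{\nu d}{\epsilon|R_\alpha|}\Big)^2\right].$$

No ruler with the same ESC achieves a smaller order. For $\mathcal G(K)$ and $\mathcal S(K)$, the formula holds with $p=4$.

*Proof.* At $n=\lceil\log(d/\delta)\rceil$, Theorem 8 gives $\epsilon^*\gtrsim K$, which rules out all smaller $n$. For larger $n$, solve (9), (10) and (11) for $n$. ∎

Thus, under coarse quantization, the VSC grows like $\Delta^4$ in the blind model and like $\Delta^2$ in the informed model.

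### B. The $k$-bit Estimator

For $k\ge2$, clip $\mathcal Q_\Delta$ to its $2^k$ levels nearest to zero.

**Corollary 12.** Let $\Delta=2^{2-k}\lambda$ with $\lambda=\sqrt K(n|R|/\delta)^{1/p}$. For Gaussian data one may instead take $\lambda=\sigma\sqrt{2\log(2n|R|/\delta)}$. Then Theorems 5 and 7 hold for the clipped quantizer with probability at least $1-2\delta$.

*Proof.* By Markov's inequality or the Gaussian tail bound, all $n|R|$ entries are smaller in modulus than $\lambda\le(2^{k-1}-1)\Delta$ with probability at least $1-\delta$. On this event nothing is clipped. ∎

For Gaussian data and $k=2$, the informed model gives the factor $\|T\|_2+\sigma^2\sqrt{\log(n|R|/\delta)}$. The corresponding factor in [1, Theorem 20] is $\|T\|_2+\sigma^2\log(n|R|/\delta)$.

## VI. Conclusion

Without Gaussianity, a ruler has two costs: a nuclear norm for the fluctuations of the signal, and a Frobenius norm for quantization. On $R_\alpha$ both are as small as in the Gaussian theory, while on other sparse rulers they can differ polynomially. Knowing the signs of the dither reduces the quantization cost from quadratic to linear in $\Delta$.

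A factor of at most $\sqrt{\log d}$ remains between our bounds for general rulers, including the full ruler. We also make no claim of optimality for Corollary 12.

## Appendix

### A. Proof of Theorem 5

**Lemma 13.** For $0\le j\le J$, let $E_j$ be a hollow Toeplitz matrix supported on the lags $s$ with $2^{j-1}<d-s<2^{j+1}$. Then $\|\sum_jE_j\|_2\le C(\sum_j\|E_j\|_2^2)^{1/2}$.

*Proof.* At most three indices satisfy $2^{j+2}>d$, and the triangle inequality handles them. Consider the other indices, and put $\beta(i)=\min\{i+1,d-i\}$.

Suppose $(E_j)_{ik}\ne0$ with $i<k$. Then $t=d-(k-i)<d/2$, so $\beta(i)=i+1$ and $\beta(k)=d-k$. These two numbers sum to $t+1$, so the larger one lies in $(2^{j-2},2^{j+1})$. Let $P_j$ be the coordinate projection onto $\{i:2^{j-2}<\beta(i)<2^{j+1}\}$. Then

$$E_j=P_jE_j+(I-P_j)E_jP_j,\qquad\sum_jP_j\preceq3I.$$

Now apply $\|\sum_jP_jX_j\|_2\le\|\sum_jP_j\|_2^{1/2}(\sum_j\|X_j\|_2^2)^{1/2}$ and its transpose. ∎

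We also use the von Bahr–Esseen inequality [16]: independent centered variables satisfy $\mathbb E|\sum_lZ_l|^r\le2\sum_l\mathbb E|Z_l|^r$ for $1\le r\le2$.

Fix $j$ and $\theta$, and write $A=M_j^\theta$. We have $A=DM_jD^*+D^*M_jD$ for a diagonal unitary matrix $D$. So $A$ is hollow, $\|A\|_*\le2\|M_j\|_*$ and $\|A\|_F\le2\|M_j\|_F$. Also, $n\ge B$ gives $\eta\le1$ and $1/\lfloor n/B\rfloor\lesssim\eta$.

*1) The signal part.* By the spectral decomposition of $A$ and Minkowski's inequality,

$$\|\boldsymbol x_R^\top A\boldsymbol x_R\|_{L_{p/2}}\le K\|A\|_*.$$

By the von Bahr–Esseen inequality with $r=p/2$, a group average of $\boldsymbol x_R^\top A\boldsymbol x_R$ deviates from its mean by at most $CK\eta^{1-2/p}\|A\|_*$ in $L_1$.

*2) The quantization part.* Let $\boldsymbol\xi=\boldsymbol y-\boldsymbol x_R$. Given $\boldsymbol x$, its coordinates are independent and centered, with variances $v_i$ described by Lemma 2. Put

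$$Z=\boldsymbol y^\top A\boldsymbol y-\boldsymbol x_R^\top A\boldsymbol x_R=2\boldsymbol\xi^\top A\boldsymbol x_R+\boldsymbol\xi^\top A\boldsymbol\xi.$$

Since $A$ is hollow, the two terms on the right are conditionally centered and uncorrelated. Therefore

$$\mathbb EZ^2=4\sum_i\mathbb E\big[v_i(A\boldsymbol x_R)_i^2\big]+2\sum_{i,k}A_{ik}^2\,\mathbb E[v_iv_k].\tag{12}$$

The first term is at most $\Delta^2K\|A\|_F^2$. In the second, $\mathbb E[v_iv_k]$ is at most $\Delta^4$ in the blind model and at most $\sigma^2\Delta^2$ in the informed model. Hence $\|Z\|_{L_2}\lesssim(K+\nu)\|A\|_F$.

If $p=4$ in the informed model, the Cauchy–Schwarz inequality bounds the first term of (12) by

$$4\sigma\Delta\sum_i\|(A\boldsymbol x_R)_i\|_{L_4}^2\le4\sigma\Delta K\|A\|_F^2.$$

In that case $\nu$ may be replaced by $\sigma\Delta$.

*3) The medians.* Let $\varepsilon_j=K\eta^{1-2/p}\|M_j\|_*+\nu\sqrt\eta\|M_j\|_F$. Note that $K\sqrt\eta\|M_j\|_F\le\varepsilon_j$. By (5) and the first two steps, each group average of $\boldsymbol y^\top A\boldsymbol y$ is within $C\varepsilon_j$ of $L_{\boldsymbol b^{(j)}}(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-B/8}$.

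The diagonal is treated in the same way. By Lemma 2, the variable $\dot x_0^2-\Delta^2/4-x_0^2$ is centered, with variance at most $28\sigma^2\Delta^2$. So $a_0$ is estimated within $C(K\eta^{1-2/p}+\sigma\Delta\sqrt\eta)$. This is at most $C\varepsilon_0$, because $\sigma\Delta\le K+\nu$ and $(M_0)_{0,d-1}=1/2$.

There are $2d(J+1)+1\le3d^2$ medians. All of them are therefore accurate with probability at least $1-\delta$.

*4) Summing the windows.* The vector $\boldsymbol b^{(j)}$ is feasible in Definition 4. On the event above, the triangle inequality and (3) give

$$\|\operatorname{Toep}(\hat{\boldsymbol b}^{(j)}-\boldsymbol b^{(j)})\|_2\le2C\varepsilon_j.$$

Since $T=a_0I+\sum_j\operatorname{Toep}(\boldsymbol b^{(j)})$, Lemma 13 proves (a).

In (b), the distribution lies in $\mathcal P_4(K)$ with $K=\sqrt{3\kappa}\|T\|_2$. Write $\boldsymbol x_R^\top A\boldsymbol x_R=\boldsymbol z^\top S\boldsymbol z$, where $\|S\|_F\le\|T\|_2\|A\|_F$. Then

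$$\operatorname{Var}(\boldsymbol z^\top S\boldsymbol z)=2\sum_{i\neq k}S_{ik}^2+\sum_i(\mathbb Ez_i^4-1)S_{ii}^2\le2\kappa\|T\|_2^2\|A\|_F^2.$$

So Step 1 holds with $\|A\|_F$ in place of $\|A\|_*$. The uniform weights satisfy $\sum_j\|M_j\|_F^2\le\phi(R)$, and (7) follows. ∎

### B. Proof of Lemma 6

Fix $j$. For $s\in\mathbb Z$, put $w(s)=h((d-|s|)/2^j)$. Let $\mu=\min\{2^j,m\}$ and $V=\{q-1,2q-1,\dots,d-1\}$. Define $\ell$, $U$ and $f$ as follows.

- If $\mu<8q$, take $\ell=q$, $U=\{0,\dots,q-1\}$ and $f=w$.
- If $\mu\ge8q$, take $\ell=q\lfloor\mu/(4q)\rfloor$, $U=\{\ell,\dots,2\ell-1\}$ and $f=\chi w$, where $\chi(s)=\min\{1,\max\{0,(s+\ell)/(2\ell)\}\}$.

In both cases $U,V\subset R_\alpha$. Let $F=(f(k-i))_{i\in U,k\in V}$, padded with zeros to a matrix on $R_\alpha\times R_\alpha$. Let $M_j$ be $\frac q{2\ell}(F+F^\top)$ with its diagonal removed.

*1) Admissibility.* In the first case, the differences $k-i$ run through $[d]$ exactly once, so $M_j\in\mathcal M_j$.

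In the second case, $f(s)\neq0$ implies $-\ell<s<d-2^{j-1}\le d-2\ell$. Then $U+s\subset[d]$, and exactly $\ell/q$ of its elements lie in $V$. Since $f(s)+f(-s)=w(s)$, again $M_j\in\mathcal M_j$.

*2) The nuclear norm.* Removing the diagonal at most doubles the nuclear norm, so $\|M_j\|_*\le2(q/\ell)\|F\|_*$.

If $2^j\le q$, then $\ell=q$ and only the columns $k=d-1$ and $k=d-1-q$ of $F$ can be nonzero. Thus $\|F\|_*\le2\sqrt q$, which suffices.

Now let $2^j>q$, so that $\mu/8\le\ell\le\mu$. The function $f$ is bounded by $1$ and supported on two intervals of length at most $2^{j+1}$. So each row of $F$ has squared norm at most $C2^j/q$. Moreover,

$$\sum_s|f(s+1)-f(s)|^2\lesssim2^{-j}+\ell^{-1}\lesssim\ell^{-1}.$$

Regard $F$ as a matrix on $U\times V$, and let $\nabla F$ consist of the differences of its consecutive rows. Each value of $k-i$ occurs at most $\ell/q$ times, so $\|\nabla F\|_F^2\lesssim1/q$.

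We can write $F=\boldsymbol 1F_0+S\,\nabla F$, where $F_0$ is the first row and $S$ is an $\ell\times(\ell-1)$ matrix of zeros and ones. Therefore

$$\|F\|_*\le\sqrt\ell\,\|F_0\|_2+\|S\|_F\|\nabla F\|_F\lesssim\sqrt{\ell2^j/q}+\ell/\sqrt q\lesssim\sqrt{\ell2^j/q}.$$

It follows that $\|M_j\|_*^2\lesssim q2^j/\mu\le q(1+2^j/m)$. ∎

### C. Proof of Theorem 8

Multiplying $\boldsymbol x$ and $\Delta$ by $\lambda$ multiplies $K$, $\nu$ and $\epsilon^*$ by $\lambda^2$. In Appendices C–E we may thus assume that $K=K_0$. Here $K_0$ is an absolute constant, large enough that the classes contain all the distributions constructed below.

The following lemma lets us construct them on $R$ only.

**Lemma 14.** Let $T$ be Toeplitz with $I\preceq T\preceq5I$. Let $\boldsymbol v\in\mathbb R^R$ be centered with covariance $T_R$, and suppose that its marginals along unit vectors are bounded by $C$ in $L_p$ or in $\psi_2$. Then $\boldsymbol v=\boldsymbol x_R$ for a centered $\boldsymbol x$ with covariance $T$ whose marginals are bounded by an absolute constant in the same norm.

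*Proof.* Let $S$ consist of the columns of $T$ indexed by $R$. Take $\boldsymbol x=ST_R^{-1}\boldsymbol v+\boldsymbol g$, where $\boldsymbol g\sim\mathcal N(0,T-ST_R^{-1}S^\top)$ is independent of $\boldsymbol v$. Then $\boldsymbol g_R=0$, and $\|ST_R^{-1}\|_2\le5$. ∎

Let $\mathcal O(\boldsymbol v)$ be the law of one observation when $\boldsymbol x_R=\boldsymbol v$. In the informed model, the observation includes the dither. Below, $\boldsymbol g'\sim\mathcal N(0,I)$ and $\boldsymbol g_H\sim\mathcal N(0,I+H)$, and the terms of each sum of random vectors are independent.

**Lemma 15.** Let $H$ be hollow with $\|H\|_F\le1/2$, and let $\boldsymbol z$ be any random vector. With $\mathcal I=\min\{1,C/\nu\}$,

$$\chi^2\big(\mathcal O(\boldsymbol g'+\boldsymbol g_H+\boldsymbol z)\,\big\|\,\mathcal O(\boldsymbol g'+\boldsymbol g_0+\boldsymbol z)\big)\le\mathcal I^2\|H\|_F^2.$$

*Proof.* Consider the scalar channel that maps $u\in\mathbb R$ to the observation $O$ of $u+g'$. We claim that its Fisher information about $u$ is at most $\mathcal I$. It is at most $1$ by data processing.

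In the blind model, the probabilities (4) are continuously differentiable in $x$, and their Fisher information is at most

$$\Delta^{-2}\Big(2+\frac{(1-2f)^2}{1/2+f-f^2}+2\Big)\le\frac6{\Delta^2}.$$

By convexity, averaging over $g'$ preserves this bound.

In the informed model, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since $\tau$ is uniform modulo $\Delta$, the Fisher information equals the left side of

$$\frac1\Delta\int_{\mathbb R}\frac{(\varphi(t+\Delta)-\varphi(t))^2}{\Phi(t+\Delta)-\Phi(t)}\,dt\le\frac2\Delta\int_{\mathbb R}\frac{\varphi(t)^2}{\varphi(|t|+1)}\,dt\le\frac C\Delta\qquad(\Delta\ge1).$$

For the first inequality, the symmetry $t\mapsto-\Delta-t$ reduces the integral to $t\ge-\Delta/2$, where $\varphi(t+\Delta)\le\varphi(t)$. The claim follows.

By joint convexity of $\chi^2$, we may assume that $\boldsymbol z$ is deterministic. For a bounded function $f$, let $F(u)=\mathbb E[f(O)\mid u]$. The Cauchy–Schwarz inequality gives $F'(u)^2\le\mathcal I\,\mathbb E[f(O)^2\mid u]$. For the input $z_i+g_i$ with $g_i\sim\mathcal N(0,1)$, the Gaussian Poincaré inequality then yields

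$$\operatorname{Var}F(z_i+g_i)\le\mathbb EF'(z_i+g_i)^2\le\mathcal I\,\mathbb Ef(O_i)^2.$$

So conditional expectation given $g_i$ has norm at most $\sqrt{\mathcal I}$ on centered functions of $O_i$. Its adjoint, conditional expectation given $O_i$, has the same norm on centered functions of $g_i$.

Let $\Lambda$ be the density of $\boldsymbol g_H$ relative to $\boldsymbol g_0$. Write its orthogonal Hoeffding decomposition as $\Lambda=\sum_{S\subset R}\Lambda_S$, where $\Lambda_S$ depends on the coordinates in $S$ and is centered in each of them. The two laws have the same coordinate marginals, so $\Lambda_S=0$ when $|S|=1$.

Under $\boldsymbol g_0$, the pairs $(g_i,O_i)$ are independent, and the likelihood ratio of the observations is $\mathbb E[\Lambda\mid\boldsymbol O]$. The functions $\mathbb E[\Lambda_S\mid\boldsymbol O]$ are orthogonal and have norms at most $\mathcal I^{|S|/2}\|\Lambda_S\|_{L_2}$. Hence

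$$\chi^2\le\mathcal I^2\|\Lambda-1\|_{L_2}^2=\mathcal I^2\big(\det(I-H^2)^{-1/2}-1\big)\le\mathcal I^2\|H\|_F^2.$$

The last step uses $\det(I-H^2)\ge1-\|H\|_F^2\ge3/4$. ∎

We now prove the theorem. Put $r=|R|$.

*1) Choosing frequencies.* Draw $N=\lfloor\sqrt r\rfloor$ independent uniform frequencies from $\{k/d:k\in[d]\}$. The Gram matrix $G$ of the corresponding unit vectors $r^{-1/2}(e^{2\pi\mathrm ik\theta})_{k\in R}$ satisfies

$$\mathbb E\|G-I\|_F^2=N(N-1)/r<1.$$

Fix an outcome with $\|G-I\|_F<1$. Its frequencies are distinct, and $\|G\|_2\le2$. Whenever two of them sum to $1$, discard one. This leaves a nonempty set $\Theta$ with $|\Theta|\ge d^{1/4}/4$.

Let $C_\theta=(\cos2\pi(i-k)\theta)_{i,k\in[d]}$. For $\theta\in\Theta$, these matrices are singular and positive semidefinite, and their ranges are mutually orthogonal. They satisfy

$$d/2\le\|C_\theta\|_2\le d,\qquad\Big\|\sum_{\theta\in\Theta}(C_\theta)_R\Big\|_2\le2r.\tag{13}$$

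*2) Reduction to testing.* Suppose that the covariances $T_*$ and $T_\theta$, $\theta\in\Theta$, are pairwise more than $2\epsilon$ apart. Let $P_*$ and $P_\theta$ be the corresponding laws of one observation. Suppose that an estimator has error at most $\epsilon$ with probability $1-\delta$ under each of them.

The events $\{\|\hat T-T_\theta\|_2\le\epsilon\}$ are disjoint, so one of them has probability at most $\delta/|\Theta|$ under $P_*^{\otimes n}$. Data processing and $\delta\le1/8$ give, for this $\theta$,

$$n\,\mathrm{KL}(P_\theta\|P_*)\ge(1-\delta)\log\frac{|\Theta|}\delta-\log2\ge\frac12\log\frac{|\Theta|}\delta\ge\frac18\log\frac d\delta.$$

It therefore suffices to build separated families with $\mathrm{KL}(P_\theta\|P_*)<\eta/8$ for all $\theta$.

*3) A Gaussian family.* Take

$$T_*=2I,\qquad T_\theta=2I+\frac td(C_\theta-I),\qquad t=\min\Big\{\frac12,\frac{d\sqrt\eta}{3r\mathcal I}\Big\}.$$

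These matrices are at least $t/4$ apart, by (13) and the bound $\|C_\theta-I\|_2\ge\max\{1,d/2-1\}\ge d/4$. The matrix $H=\frac td(C_\theta-I)_R$ is hollow, and $\|H\|_F\le tr/d\le1/2$. Lemma 15 gives $\mathrm{KL}\le\chi^2\le\eta/9$. Since $1/\mathcal I\gtrsim1+\nu$, this proves (10).

*4) A heavy-tailed family.* Let $\omega=\eta/20$ and $\lambda=\min\{\omega^{-2/p},r/(d\omega)\}$. Put

$$\boldsymbol v=\boldsymbol g'+\sqrt\lambda\sum_{\theta\in\Theta}\zeta_\theta\boldsymbol z_\theta,\qquad\boldsymbol z_\theta\sim\mathcal N\big(0,(C_\theta)_R/r\big),$$

with all variables independent. Under the hypothesis $*$, every $\zeta_\theta$ is Bernoulli$(\omega)$. Under the hypothesis $\theta$, the single variable $\zeta_\theta$ is Bernoulli$(2\omega)$ instead.

The covariances of $\boldsymbol v$ are the restrictions to $R$ of

$$T_*=I+\frac{\lambda\omega}r\sum_{\theta'\in\Theta}C_{\theta'},\qquad T_\theta=T_*+\frac{\lambda\omega}rC_\theta.$$

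These Toeplitz matrices have spectra in $[1,3]$. Their mutual distances are at least $\frac12\min\{1,\frac dr\omega^{1-2/p}\}$.

Given the $\zeta_\theta$, a marginal of $\boldsymbol v$ along a unit vector is Gaussian. By (13) and Minkowski's inequality, its conditional variance has $L_{p/2}$ norm at most $1+2\lambda(2\omega)^{2/p}\le5$. So Lemma 14 applies.

Finally, the divergence is at most that of the two Bernoulli laws, which is at most $\omega/(1-\omega)<\eta/8$. Together with Step 3, this proves (11). ∎

### D. Proof of Theorem 9

Let $\eta_0=\log(1/\delta)/n$ and $A=\eta_0^{1-2/p}$.

**Lemma 16.** Let $\delta\le1/8$ and $\eta_0\le1$. Let $E\neq0$ be a hollow Toeplitz matrix with $E_R=H_1+H_2$, where $H_1$ and $H_2$ are hollow and

$$\|H_1\|_2\le A,\qquad\|H_2\|_F\le\nu\sqrt{\eta_0}.$$

Then $\epsilon^*(\mathcal P_p(K_0))\gtrsim\min\{1,\|E\|_2\}$. For $p=4$, the same holds for $\mathcal S(K_0)$. If $H_2=0$, the conclusion also holds for unquantized observations.

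*Proof.* Let $t=\min\{c_0,1/(2\|E\|_2)\}$, where $c_0\le1/2$ is a small constant. Then $\|tH_2\|_2\le t\|E\|_2+tA\le1$. Set

$$(\omega,\gamma)=\begin{cases}(\eta_0,\ t)&\text{if }p<4,\\(1,\ t\sqrt{\eta_0})&\text{if }p=4.\end{cases}$$

Under the hypothesis $\iota\in\{0,1\}$, a label $\zeta$ equals $\pm1$ with probabilities $\omega(1\pm\iota\gamma)/2$ and is zero otherwise. Put $\boldsymbol v=\boldsymbol g'+\boldsymbol g+\boldsymbol z$, where

$$\boldsymbol g\sim\mathcal N(0,2I+\iota tH_2),\qquad\boldsymbol z\mid\zeta\sim\mathcal N\big(0,\ |\zeta|\,\omega^{-2/p}(I+\zeta H_1/A)\big).$$

The covariance of $\boldsymbol v$ is the restriction to $R$ of

$$T_\iota=(3+\omega^{1-2/p})I+\iota tE.$$

The marginals of $\boldsymbol v$ along unit vectors are bounded by an absolute constant in $L_p$, and in $\psi_2$ when $p=4$. So Lemma 14 applies.

We bound the Hellinger distance $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L_2}\le\sqrt{\chi^2(P\|Q)}$ between the two observation laws. Changing the law of $\zeta$ contributes at most $\gamma\sqrt\omega=t\sqrt{\eta_0}$.

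Next, change the covariance of $\boldsymbol g$ in $L$ equal steps, with $L$ so large that $\|tH_2\|_F\le L/2$. In step $l\in[L]$, apply Lemma 15 with $H=tH_2/L$, absorbing an independent $\mathcal N(0,I+\frac lLtH_2)$ vector into $\boldsymbol z$. The steps contribute at most $\mathcal It\|H_2\|_F\le Ct\sqrt{\eta_0}$ in total. This is the only use of quantization.

For small $c_0$ we obtain $d_H^2\le\eta_0/8$. The Hellinger affinity of the $n$-fold products is then

$$(1-d_H^2/2)^n\ge\delta^{1/8}>2\sqrt\delta.$$

A test with both errors at most $\delta$ would force the affinity to be at most $2\sqrt\delta$, by the Cauchy–Schwarz inequality. Hence $\epsilon^*\ge t\|E\|_2/2$. ∎

To prove the theorem, note that $\delta\le1/d$ gives $\eta/2\le\eta_0\le1$. On hollow $R\times R$ matrices, consider the norm

$$\mathsf N(M)=\tfrac A2\|M\|_*+\nu\sqrt{\eta_0}\,\|M\|_F.$$

Let $\mathcal B$ be the set of matrices obtained by removing the diagonal from $X+Y$, where $X$ and $Y$ are symmetric, $\|X\|_2\le A/2$ and $\|Y\|_F\le\nu\sqrt{\eta_0}$. This set is compact and convex, and its support function is $\mathsf N$. So $\mathcal B$ is the dual unit ball. Removing the diagonal at most doubles the operator norm, so each element of $\mathcal B$ splits as in Lemma 16.

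Choose $j$ with $\rho_j$ maximal. By the Hahn–Banach theorem, there is $H\in\mathcal B$ such that

$$\langle H,M\rangle=\min_{\mathcal M_j}\mathsf N\gtrsim\rho_j\qquad\text{for every }M\in\mathcal M_j.$$

In particular, $H$ is orthogonal to every hollow matrix whose sums over all the sets $R_s$ vanish. So $H$ is constant on each $R_s$. That is, $H=E_R$ for a hollow matrix $E=\operatorname{Toep}(\boldsymbol e)$, and $\sum_sw^{(j)}_se_s\gtrsim\rho_j$.

Lemma 6 with $\alpha=1$ provides a $d\times d$ matrix $M'$ with $\|M'\|_*\le C$ and $\langle E,M'\rangle=\sum_sw_s^{(j)}e_s$. Therefore $\|E\|_2\gtrsim\rho_j$, and Lemma 16 finishes the proof. ∎

### E. Proof of Theorem 10

We construct a ruler $R$ and a hollow Toeplitz matrix $E$ such that

$$\|E\|_2\gtrsim N^2,\qquad\|E_R\|_2\lesssim\sqrt N.\tag{14}$$

Since $N^{3/2}\asymp d^{3/4}$, the theorem then follows by applying Lemma 16 to a multiple of $E$, with $p=4$ and $H_2=0$.

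*1) Quadratic phases.* Fix a smooth real $1$-periodic function $g$ with $\int_0^1g=0$ and $g=1$ on $[1/4,1]$. Let $(c_0,c_1,c_2,c_3)=(1,-3,3,-1)$, and put $g_i(u)=g(c_iu^2/N)$ for $u\in\mathbb Z$.

We have the identity $\sum_{i=0}^3c_i(u+iv)^2=0$. Four numbers in $(0,1/4)$ cannot sum to an integer. Hence

$$\text{for all }u,v\in\mathbb Z,\text{ some }i\in\{0,1,2,3\}\text{ has }g_i(u+iv)=1.\tag{15}$$

Expand $g$ in its Fourier series. A quadratic Gauss sum modulo $N$ with nonzero leading coefficient has modulus $\sqrt N$. So for every integer $\xi$,

$$\Big|\sum_{u\in[N]}g_i(u)e^{-2\pi\mathrm i\xi u/N}\Big|\le\sqrt N\sum_k|\hat g(k)|+N\sum_{k\neq0}|\hat g(kN)|\le C\sqrt N.\tag{16}$$

*2) The matrix.* Let $W=100N$, so that $d=W^2+1$. Let $s_0=60NW-50N$, and define

$$S=\{s_0+u+Wv:\ |u|,|v|<N\}.$$

With $\psi(u,v)=(1-|u|/N)_+(1-|v|/N)_+$, put

$$\tilde e(u,v)=\psi(u,v)\Big(1-\sum_{i=0}^3g_i(u+iv)\Big).$$

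Let $E=\operatorname{Toep}(\boldsymbol e)$, where $e_{s_0+u+Wv}=\tilde e(u,v)$ for $|u|,|v|<N$, and $e_s=0$ for $s\notin S$.

The translates of $\psi$ by $N\mathbb Z^2$ sum to $1$. So (16) with $\xi=0$ gives $\sum\tilde e=N^2-O(N^{3/2})$. Since $\tilde e(-u,-v)=\tilde e(u,v)$,

$$\|E\|_2\ge\frac{\boldsymbol 1^\top E\boldsymbol 1}d=\frac2d\sum_s(d-s)e_s=\frac{2(d-s_0)}d\sum\tilde e\gtrsim N^2.$$

*3) The ruler.* For $0\le i\le3$, let $t_i=10NW+10(i+1)N$. Let $R$ be the union of the sets

$$\begin{aligned}
D_0&=\{Wb:\ 0\le b\le W,\ |b-60N|\ge N\},\\
D_1&=\{0,\dots,W-1\},\\
D_2&=\{W^2-a:\ 0\le a<W,\ |a-50N|\ge N\},\\
A_i&=\{t_i-u:\ |u|\le4N,\ g_i(u)=1\},\\
B_i&=\{t_i+s_0+(W-i)v:\ |v|<N\}.
\end{aligned}$$

Then $|R|\le4W\le4\sqrt d$.

Each $s\in[d]$ has a unique representation $s=Wb-a$ with $0\le a<W$ and $0\le b\le W$. It lies in $S$ exactly when $|a-50N|<N$ and $|b-60N|<N$. There are three cases.

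- If $|b-60N|\ge N$, then $s\in D_0-D_1$.
- If $|b-60N|<N$ and $|a-50N|\ge N$, then $s=(W^2-a)-W(W-b)\in D_2-D_0$.
- If $s=s_0+u'+Wv\in S$, use (15) to choose $i$ with $g_i(u'+iv)=1$. Taking $u=u'+iv$ shows that $s\in B_i-A_i$.

Thus $R$ is a ruler.

*4) The pairs with lag in $S$.* We claim that every such pair joins $A_i$ to $B_i$ for some $i$. In units of $NW$, the sets are located as follows:

| Set | $D_1$ | $A_i$ | $S$ | $B_i$ | $D_2$ |
|---|---|---|---|---|---|
| Contained in | $[0,1]$ | $[10,11]$ | $(59,61)$ | $[69,71]$ | $[99,100]$ |

These locations exclude pairs inside a single $A_i$ or $B_i$. They also exclude pairs that meet $D_1\cup D_2$ and avoid $D_0$.

The unique representation in Step 3 excludes pairs between $D_0$ and $D_0\cup D_1\cup D_2$.

For the remaining pairs, work modulo $50N$. The set $D_0$ lies at $0$, and $A_i\cup B_i$ lies within $4N$ of $10(i+1)N$. Points from two different ones of these five groups are therefore at least $2N$ apart modulo $50N$. But $S$ lies within $N$ of $0$. This proves the claim.

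The sets $A_i$ and $B_i$ are pairwise disjoint. Hence $\|E_R\|_2$ is the largest of the norms of the four blocks on $A_i\times B_i$.

*5) The norm of a block.* The entry of the $i$-th block indexed by $(u,v)$ has lag $s_0+(u-iv)+Wv$, where $|u-iv|<7N<W/2$. Since $g_i(u)=1$, this entry equals

$$\tilde e(u-iv,v)=-\psi(u-iv,v)\sum_{k\ne i}g_k\big(u+(k-i)v\big).$$

By (16), the matrix $(g_k(u+v'))_{u,v'\in\mathbb Z_N}$ has norm at most $C\sqrt N$. For $k\neq i$, the matrix $(g_k(u+(k-i)v))_{u,v}$ is formed from its rows, each used at most nine times, and its columns, each used at most twice. So its norm is also $O(\sqrt N)$.

Finally, $\psi$ is the Fourier transform of a probability measure, namely a product of two Fejér kernels. Entrywise multiplication by $\psi(u-iv,v)$ is thus an average of left and right multiplications by diagonal unitary matrices. It does not increase the operator norm, and (14) follows. ∎
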